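# CAdam Cannot Be Tuned to Converge on Nonsmooth Convex Losses Unless Its Momentum Is Small

Claude

*Autonomous unpublished manuscript*

## Abstract

CAdam modifies Adam by skipping every coordinate on which the momentum and the current gradient disagree in sign. With exact gradients and a generalized smoothness condition, it is known to converge when the momentum is close to one and the learning rate is small. We show that this guarantee does not extend to Lipschitz convex losses, even if the hyperparameters are chosen after the loss. For each $\underline\beta\in(0,1)$, we construct one convex piecewise-linear loss with a unique minimizer, and one open set of starting points, from which CAdam with exact subgradients drives the loss to infinity. This happens for every $\beta_1\in[\underline\beta,1)$, every $\beta_2$ and $\epsilon$, with or without AMSGrad, and for every learning rate $\alpha t^{-p}$ with $0<\alpha\le1$ and $0\le p\le1$. For momentum sufficiently close to one, four dimensions are enough. On the same loss, with $p>0$, unmasked AMSGrad converges for all these hyperparameters, and unmasked Adam converges when $\epsilon$ is large. A positive lower bound on $\beta_1$ is necessary for this class of losses.

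## 1 Introduction

Online recommendation models are trained on noisy, shifting data, and a momentum buffer can keep pointing in an outdated direction. CAdam [1] addresses this by updating a parameter only when its momentum and its current gradient have the same sign. Liang et al. [2] proposed the same mask concurrently.

Wang et al. [1] support CAdam as a replacement for Adam with a deterministic convergence theorem. It assumes generalized smoothness, takes $\beta_1$ close to one, and takes the learning rate small. The classical theory of online learning, however, needs only convexity and bounded subgradients. Nonsmooth losses also appear in [1] itself, where two of the four test landscapes are $\ell_1$ losses. This raises the question of whether the guarantee survives without smoothness.

A counterexample for one hyperparameter setting would not settle this question. Adam has such counterexamples [3], yet it converges when it is tuned after the problem is fixed [4, 5]. To rule out tuning, the loss must be chosen first. The difficult regime is $\beta_1\to1$, where the momentum averages out any fixed stationary pattern of gradients.

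We show that on a convex loss the mask can sustain a pattern that is never averaged out. It slows the iterate on the way down a narrow valley and lets it move almost freely on the way up. The resulting oscillation has a period proportional to the memory of the momentum, so a longer memory does not suppress it. A second valley converts the oscillation into unbounded ascent.

Our contributions are as follows.

1. We construct a single convex piecewise-linear loss on which CAdam diverges, from a fixed open set, for all $\beta_1\ge\underline\beta$ and all $\beta_2,\epsilon$. The result covers constant and polynomially decaying nonsummable learning rates bounded by one (Theorem 4.1).
2. For sufficiently long memory, we give a four-dimensional example, which also covers momentum schedules such as $1-t^{-1/2}$ (Theorem 4.2). For moderate momentum, including $\beta_1=0.9$, we give a fully explicit example (Theorem 4.3).
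3. We show that the mask causes the failure. With vanishing learning rates and large $\epsilon$, removing the mask restores convergence, and so does making $\beta_1$ small enough in terms of the loss (Proposition 4.4).

## 2 Details of the Optimizer

**Notations.** Every loss below is a maximum of finitely many linear functions, called its *pieces*. A piece of a sum is a sum of pieces. Vector operations are coordinatewise.

- $g_t$ is the gradient of a piece that attains the maximum at $x_t$. Ties are broken arbitrarily.
- $\hat m_t=(1-1/n_t)\hat m_{t-1}+g_t/n_t$ is the bias-corrected momentum. Its *memory* is $n_t=(1-\beta_1^t)/(1-\beta_1)$.
- $\hat v_t=(1-\omega_t)\hat v_{t-1}+\omega_tg_t^2$ is the bias-corrected second moment, with $\omega_t=(1-\beta_2)/(1-\beta_2^t)$. Both moments start at zero.
- $V_t=\hat v_t$ in the *standard variant*, and $V_t=\max_{j\le t}\hat v_j$ in the *AMSGrad variant*.
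- $\alpha_t$ is the learning rate and $\epsilon>0$ is the stabilizer. We write $h_t=\alpha_t/(1+\epsilon)$ and $H_t=\sum_{j<t}h_j$.

In this notation, Algorithm 1 of [1] is

$$x_{t+1}=x_t-h_t\,\phi_t\,\hat m_t\,\mathbb I(\hat m_tg_t>0),\qquad \phi_t=\frac{1+\epsilon}{\sqrt{V_t}+\epsilon}.\tag{1}$$

Call a positive sequence $\nu_t$ *regular* if $\nu_t$ is nonincreasing and $t\nu_t$ is nondecreasing.

**Assumption 2.1.** The learning rate $\alpha_t$ is regular, $\beta_2\in[0,1)$ and $\epsilon>0$. Either variant may be used.

This covers $\alpha_t=\alpha t^{-p}$ for $0\le p\le1$, and it implies $H_t\to\infty$. The sequences $\omega_t$ and $1/n_t$ are also regular. More generally, a *memory sequence* is any sequence with $n_1=1$ and $1/n_t$ regular. For example, $n_t=t^p$ with $0<p\le1$ is the momentum schedule $1-t^{-p}$.

**Comparison with Adam.** Deleting the indicator in (1) gives Adam or AMSGrad. Unmasked momentum responds to the average gradient. With the mask, the speed of a coordinate also depends on how often its gradient has the sign of that average. If the average is carried by rare large values, this happens rarely. Our examples use kinks to produce such gradients without randomness.

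## 3 Counterexamples

This section defines the losses and describes their mechanisms informally. The proofs are in Appendix B.

### 3.1 Long Memory

Let $\rho_N(u)=\max\{Nu,-2u\}$. For $x=(y,w,z,z')\in\mathbb R^4$, set

$$s=y+\theta w,\qquad u=Kz+y,\qquad u'=Kz'+w,$$

and define

$$P(x)=\max_{r=\pm1}\{rs+\rho_N(ru)\}+\theta\Big(\rho_{N'}(u')+\frac w4\Big),\qquad F(x)=\max\{P(x),\gamma\|x\|_\infty\}.\tag{2}$$

Here $N,N',K$ are large absolute constants, and $\theta,\gamma$ are small ones. The norm term makes the origin the unique minimizer.

Because $K$ is large, $z$ and $z'$ keep the iterate near the kinks $u=0$ and $u'=0$. When $s>0$, the $y$-gradient is usually $-1$ and occasionally $N+1$, with average close to $+1$. A positive momentum is then usually masked, so $s$ decreases slowly.

Once $s<0$, the gradient signs reverse. The usual gradient is now $+1$, which agrees with the outdated momentum, so $s$ overshoots quickly. The slow return gives the momentum time to reverse, and the cycle repeats.

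The coordinate $w$ can rise on most steps when its momentum is negative, but it can fall only on rare steps. It therefore gains in each cycle, and $P\ge\theta w/4$ grows.

### 3.2 Moderate Memory

For $q\in\mathbb R^d$, define

$$Q(q)=(d+1)\max_iq_i-\sum_iq_i,\qquad F_d(q)=\max\Big\{Q(q),\frac{\|q\|_\infty}{12d^3}\Big\}.\tag{3}$$

The gradient of $Q$ is $d$ in a largest coordinate and $-1$ elsewhere. Momentum spreads the large gradient over several steps. The mask discards the remainder as soon as another coordinate becomes the largest, and the small upward steps then dominate.

## 4 Divergence Analysis

**Theorem 4.1.** For every $\underline\beta\in(0,1)$ there are a loss $f$, a nonempty open set $\mathcal U$ and a constant $c>0$ with the following properties.

1. The loss $f$ is a maximum of finitely many linear functions, and $f(x)>f(0)=0$ for $x\ne0$.
2. Under Assumption 2.1, for every $\beta_1\in[\underline\beta,1)$, every $\alpha_1\le1+\epsilon$ and every $x_1\in\mathcal U$, CAdam satisfies
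$$f(x_t)\ge c\,(1+H_t)\qquad\text{for all }t\ge1.$$

The loss, the starting set and $c$ depend only on $\underline\beta$. Hence neither early stopping nor tuning to a fixed horizon within this range brings the error below $c$. If $f$ is presented in every round of an unconstrained online problem, the regret is $\Omega(T^2)$ for a fixed constant learning rate and $\Omega(T^{3/2})$ for $\alpha_t=\alpha/\sqrt t$.

The bound on $\alpha_1$ only fixes a scale, since multiplying $x_1$ and all $\alpha_t$ by a constant multiplies the trajectory by that constant.

The result also does not depend on hitting kinks exactly. For fixed hyperparameters, $x_t-x_1$ has finitely many possible values for each $t$, and the kinks lie in finitely many hyperplanes. So for almost every $x_1$, the loss is differentiable at every iterate.

Theorem 4.1 combines the next two results.

**Theorem 4.2.** There are constants in (2), numbers $n_0>1$ and $c>0$, and a nonempty bounded open set $U\subset\mathbb R^4$ with the following property. Suppose Assumption 2.1 holds, and let $n_t$ be any memory sequence with $n_{t_*}\ge n_0$ for some $t_*$. If $\Gamma\ge H_{t_*}$ and $x_1\in\Gamma U$, then CAdam on $F$ satisfies
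$$F(x_t)\ge c\,(\Gamma+H_t)\qquad\text{for all }t\ge1.$$

**Theorem 4.3.** Suppose Assumption 2.1 holds, $\alpha_1\le1+\epsilon$, and $\beta_1\in(0,1)$ satisfies
$$\beta_1(1-\beta_1)\,d\ \ge\ 8\Big(1+\frac{1+\log(d+1)}{1-\beta_1}\Big).\tag{4}$$
From every $q_1\in(10d^3,11d^3)^d$, CAdam on $F_d$ satisfies $F_d(q_t)\ge1+H_t/(4d^2)$ for all $t\ge1$.

For example, $\beta_1=0.9$ and $d=10^4$ satisfy (4).

**Ablation: Effect of the Mask.** The losses above pose no obstacle to the unmasked methods.

**Proposition 4.4.** Let $f$ be a maximum of finitely many linear functions whose gradients have Euclidean norm at most $G$, and suppose $f(x)\ge\mu\|x\|_2$ with $\mu>0$. Suppose Assumption 2.1 holds and $\alpha_t\to0$. Then $x_t\to0$ from every starting point for:

1. unmasked AMSGrad, with any $\beta_1\in[0,1)$ and any $\epsilon>0$;
2. unmasked Adam, with any $\beta_1\in[0,1)$ and $\epsilon\ge4G^2/\mu$;
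3. CAdam, with $\beta_1\le\mu/(8G)$ and $\epsilon\ge4G^2/\mu$.

Every loss with property 1 of Theorem 4.1 meets these conditions for some $G$ and $\mu$. By part 3, the range $[\underline\beta,1)$ in that theorem cannot be replaced by $(0,1)$.

## 5 Related Work

**Masked Updates.** The theorem of [1] adapts the generalized-smoothness analysis of Li, Rakhlin and Jadbabaie [5]. Liang et al. [2] show that the mask preserves a Hamiltonian Lyapunov function in continuous time for differentiable losses. The closest negative result is due to Chang and Yuan [6], who give a stochastic example in which masked Adam fails. In their example the momentum jumps and decays, and the algorithm either skips updates or moves the wrong way. The single-coordinate accounting in Theorem 4.3 uses the same effect. Our examples generate it from exact subgradients of a convex loss. To our knowledge, the self-sustained oscillation and the resulting uniformity as $\beta_1\to1$ are new.

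**Counterexamples for Adam.** The device of one rare large gradient among many small opposite ones is due to Reddi, Kale and Kumar [3]. Heilman and Mohanty [7] extend their nonconvergence result to all $\beta_1,\beta_2$, with a loss sequence that depends on these parameters. Zhang et al. [4] drew attention to this order of quantifiers and proved guarantees for Adam when the problem is fixed first. Theorem 4.1 is a negative result in that second order.

**Nonsmooth Optimization.** AMSGrad has sublinear regret with constant momentum [8], and Proposition 4.4 is a standard inexact-subgradient argument in that spirit. Karimireddy et al. [9] use a kink to defeat sign descent. Parshakova et al. [10] give convex Lipschitz counterexamples for Muon, and they exclude ties by a countability argument like the one in Section 4. Lai, Lin and Zhang [11] give a counterexample for each fixed Muon momentum, and they recover convergence for an inexact version with a momentum schedule. By Theorem 4.2, schedules $1-t^{-p}$ with $0<p\le1$ do not repair CAdam under Assumption 2.1.

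## 6 Conclusion

The convergence guarantee for CAdam cannot be extended to Lipschitz convex losses with momentum bounded away from zero. Although each coordinate moves only against its current partial derivative, the loss can grow without bound. On our example, increasing the momentum and decreasing the learning rate do not help. An extension to this class must change the update or reduce the momentum according to the loss.

## Appendix A Limitation

These are worst-case constructions, and they do not conflict with the smooth theorem or the experiments of [1]. The constants in Theorem 4.2 are very large and are not optimized. As a result, the dimension in Theorem 4.1 is also very large unless $\underline\beta$ is close to one. We do not treat projection, weight decay, irregular schedules such as warm-up, the rescaled mask of [2], or the nonzero masks of [6].

## Appendix B Proofs

All time intervals consist of integers. In B.1–B.5 we assume $h_1\le1$ and write $S_t=h_tn_t$.

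### B.1 Preliminaries

A memory sequence satisfies $1\le n_a\le a$. So for every regular $\nu$ and all $t\ge a$,

$$\frac{n_a}{n_a+t-a}\,\nu_a\le\frac at\,\nu_a\le\nu_t\le\nu_a.\tag{5}$$

In particular, $n_a\le n_t\le n_a+t-a$. On $[a,a+An_a]$, each of $h_t,n_t,\omega_t,S_t$ stays within a factor $1+A$ of its value at $a$. Telescoping and summing give

$$\prod_{j=a+1}^t\Big(1-\frac1{n_j}\Big)\le\frac{n_a}{n_a+t-a},\qquad H_t-H_a\ge S_a\log\Big(1+\frac{t-a}{n_a}\Big),\qquad S_a\le H_a+1.\tag{6}$$

The *average* of a sequence $k_t$ is $D_t=(1-1/n_t)D_{t-1}+k_t/n_t$. It satisfies
$$k_t=n_tD_t-n_{t-1}D_{t-1}+(1+n_{t-1}-n_t)D_{t-1},$$
and the last coefficient is nonnegative. Hence

$$|D_t|\le\delta\text{ on }[a,b]\quad\Longrightarrow\quad\Big|\sum_{t=a+1}^bk_t\Big|\le\delta\,(2n_a+b-a).\tag{7}$$

### B.2 The Second Moment Cannot Compensate for Rare Updates

**Lemma B.1.** Let $R\ge8$, and let a scalar gradient sequence satisfy $1\le|g_t|\le R$ for all $t$. Call $t$ a *spike* if $|g_t|\ge R/2$. Let $W$ be an interval with at most $B|W|/R$ spikes, on which $\max\omega_t\le A\min\omega_t$. Let $\phi_t$ be a fixed positive multiple of $1/(\sqrt{V_t}+e)$, where $e\ge0$, and put $\phi_t^*=\min\{\phi_j:j\in W,\ j\le t\}$. Then, in either variant,
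$$\sum_{\text{spikes }t\in W}\frac{\phi_t}{\phi_t^*}\le(24A+2B)\,|W|\,R^{-1/3}.$$

*Proof.* We have $\phi_t/\phi_j\le\max\{1,\sqrt{V_j/V_t}\}$. In the AMSGrad variant, or if $\sum_W\omega_t\le1/2$, we have $V_t\ge V_j/2$ for $j\le t$ in $W$. The sum is then at most $2B|W|/R$.

Now suppose $V_t=\hat v_t$ and $\sum_W\omega_t>1/2$. Each summand is at most $R/\sqrt{V_t}\le R$. Put $Z=R^{2/3}$. The spikes with $V_t>Z$ contribute at most $B|W|R^{-1/3}$.

Let $L$ be the number of other spikes, and let $\chi_t=\min\{V_t,Z\}$. Every step satisfies $\chi_t-\chi_{t-1}\ge-\omega_tZ$. At a spike with $V_t\le Z$, we have $g_t^2\ge R^2/4\ge2Z$, so $V_{t-1}\le V_t$ and
$$\chi_t-\chi_{t-1}=\omega_t(g_t^2-V_{t-1})\ge\omega_tR^2/8.$$
Summing over $W$ gives
$$\frac{LR^2}8\min_W\omega_t\le Z+Z\sum_W\omega_t\le3Z\sum_W\omega_t\le3ZA|W|\min_W\omega_t.$$
These spikes therefore contribute at most $LR\le24A|W|R^{-1/3}$. ∎

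### B.3 A Steep Coordinate Balances Its Gradients

**Lemma B.2.** Fix $\bar N\ge2$, $E\ge1$ and $\delta\in(0,1)$. There is $\lambda_{\min}$ such that, for every $\lambda_{\max}\ge\lambda_{\min}$, there are $n_0$ and $H_*$ with the following property. Suppose $|u_1|\le1$ and
$$u_{t+1}=u_t-h_t\lambda_tD_t\,\mathbb I(D_tk_t>0)+h_te_t,$$
where $D_t$ is the average of $k_t$ and
$$2\le|k_t|\le\bar N,\qquad k_tu_t\ge0,\qquad\lambda_{\min}\le\lambda_t\le\lambda_{\max},\qquad|e_t|\le E.$$
Suppose also that $n_{t_*}\ge n_0$ and $H_{t_*}\le1$ for some $t_*$. Then $|D_t|\le\delta$ and $|u_t|\le\delta S_t$ whenever $H_t\ge H_*$.

*Proof.* Constants $C$ depend only on $\bar N$ and $E$. "Bounded" means bounded in terms of $\bar N,E,\delta,\lambda_{\max}$. Put $\Lambda=\lambda_{\max}\bar N+E$ and $\delta'=\delta/(8E)$. Take $\lambda_{\min}\ge E+1$ and $n_0\ge\max\{8\Lambda/\delta,\,8\bar N/\delta'\}$.

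A *run* is a maximal interval on which $k_t$ has constant sign. Within a run, $|u_t|$ grows by at most $Eh_t$ per step. If a run starts at $a\ge2$, then $u_{a-1}u_a\le0$, so
$$|u_a|\le\Lambda h_{a-1}\le2\Lambda h_a.\tag{8}$$

*Step 1: a coarse bound on $u_t$.* Let $[a,b]$ lie in a run, which by symmetry we take to be positive. By (6), on this interval
$$D_t\ge2-(\bar N+2)\frac{n_a}{n_a+t-a}.$$
After at most $(\bar N+2)n_a$ steps we have $D_t\ge1$, and $u_t$ then falls by at least $h_t$ per step. Since $u_b\ge0$,
$$H_b-H_a\le|u_a|+(E+1)(\bar N+2)S_a.\tag{9}$$

Apply this with $a=t_*$, where $|u_a|\le1+\Lambda$ and $S_a\le2$. It shows that a new run starts at some $t_1>t_*$ with $H_{t_1}$ bounded.

Every run starting at $a\ge t_1$ has $|u_a|\le S_a$ by (8). By (9) and (6), its length is at most $Cn_a$. Therefore
$$|u_t|\le CS_t\qquad(t\ge t_1).\tag{10}$$

*Step 2: the bound on $D_t$.* Put $A=2e^{\bar N}$. Suppose $D_t\ge\delta'/2$ on $[a,b]$, where $t_1\le a\le b\le a+\lceil An_a\rceil$. Summing the recursion and using (10) and (5) gives
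$$\frac{\lambda_{\min}\delta'}2\sum_{t=a}^bh_t\,\mathbb I(k_t>0)\le CS_a.$$
Since $h_t=S_t/n_t\ge S_a/(Cn_t)$, we obtain
$$\sum_{t=a}^b\frac{\mathbb I(k_t>0)}{n_t}\le\frac C{\lambda_{\min}\delta'}.$$
Fix $\lambda_{\min}$ so that the right side is at most $\delta'/(4(\bar N+2))$. For $a<t\le b$,
$$D_t-D_{t-1}\le\frac{k_t}{n_t}\le\frac{(\bar N+2)\,\mathbb I(k_t>0)-2}{n_t}.$$
Hence
$$D_b\le D_a+\frac{\delta'}4-2\sum_{t=a+1}^b\frac1{n_t}.\tag{11}$$

If $b=a+\lceil An_a\rceil$, the last sum is at least $\log(1+A/2)\ge\bar N$. Then $D_b<0$, a contradiction. So every maximal interval in $[t_1,\infty)$ on which $D_t\ge\delta'/2$ is shorter than this, and (11) applies throughout it.

If such an interval starts at $a>t_1$, then $D_a\le\delta'/2+2\bar N/n_0\le3\delta'/4$. By (11), $D_t\le\delta'$ on the interval. If it starts at $t_1$, it ends before $t_2=t_1+\lceil An_{t_1}\rceil$. The same argument applies to $-D_t$. Thus $|D_t|\le\delta'$ for $t\ge t_2$, and $H_{t_2}\le H_{t_1}+(A+1)S_{t_1}$ is bounded.

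*Step 3: the fine bound on $u_t$.* Let $t$ lie in a run starting at $a\ge t_2$. By (7), $2(t-a)\le\delta'(2n_a+t-a)$, so $t-a\le2\delta'n_a$. Using (8) and (5),
$$|u_t|\le\Big(\frac{2\Lambda}{n_0}+2E\delta'\Big)S_a\le\frac\delta2S_a\le\delta S_t.$$
By (9) and (10), the first such run starts at a time when $H_t$ is bounded. Take $H_*$ to be that bound. ∎

### B.4 Proof of Theorem 4.2

Dividing $x_1$ and all learning rates by $\Gamma$ reduces the theorem to $\Gamma=1$. Then $h_1\le H_{t_*}\le1$, because $n_0>1$ forces $t_*\ge2$. We first run CAdam on $P$, and we add the norm term at the end.

**Gradients.** The pieces of $P$ are
$$rs+ku+\theta(k'u'+w/4),\qquad r=\pm1,\quad k\in\{rN,-2r\},\quad k'\in\{N',-2\}.$$
Their gradients in $(y,w,z,z')$ are
$$\big(r+k,\ \ \theta(r+k'+\tfrac14),\ \ Kk,\ \ \theta Kk'\big).$$
The first entry has the sign of $k$, and the second has the sign of $k'$. An active piece satisfies $ku\ge0$ and $k'u'\ge0$. It has $r=\operatorname{sign}s$ whenever $|s|>N|u|$. Also, $P\ge\theta w/4$ everywhere.

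Let $M_t,D_t,D'_t$ be the averages of $r_t,k_t,k'_t$, and put $\mu_t=M_t+D'_t+1/4$. From now on, $\phi_t$ is the $y$-coordinate of the multiplier in (1), and $\psi_t$ is $\theta$ times its $w$-coordinate. Then

$$\begin{aligned}y_{t+1}-y_t&=-h_t\phi_t(M_t+D_t)\,\mathbb I\big((M_t+D_t)k_t>0\big),\\ w_{t+1}-w_t&=-h_t\psi_t\mu_t\,\mathbb I(\mu_tk'_t>0).\end{aligned}\tag{12}$$

**Constants.** Set $N=10^{16}$ and $\delta=10^{-4}(N+2)^{-2}$. Lemma B.5 will fix $N'\ge N$ in terms of $N$ alone. Set $\theta=\delta/(2N')$, and let $K\ge1/\theta$.

In each coordinate, $\sqrt{V_t}$ lies between the smallest and largest gradient magnitudes. So for every $\epsilon$,
$$\frac1{N+1}\le\phi_t\le1,\qquad\frac\theta{N'+2}\le\psi_t\le\frac43.$$
Thus $y$ and $w$ move by at most $2N'h_t$ per step.

Both $u_t$ and $u'_t$ satisfy the recursion of Lemma B.2 with $\bar N=N'$ and $E=2N'$. For $u_t$, the coefficient $\lambda_t$ is $K^2$ times the $z$-multiplier. For $u'_t$, it is $\theta K^2$ times the $z'$-multiplier. Both coefficients lie in $[K/N',K^2]$.

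Assume $|u_1|,|u'_1|<1$, and apply Lemma B.2 with tolerance $\delta/N$. Fix $K\ge N'\lambda_{\min}$. Then fix $n_0$ and $H_*$, enlarging them so that $n_0\ge4/\delta$ and $H_*>1$. Let $t_0$ be the first time with $H_{t_0}\ge H_*$. Then $H_{t_0}\le H_*+1$, and for all $t\ge t_0$,
$$|D_t|,|D'_t|\le\delta,\qquad N|u_t|\le\delta S_t,\qquad n_t\ge4/\delta.$$

Call an interval $J\subset(t_0,\infty)$ *long* if $|J|\ge n_{\min J}/100$. By (7), on a long interval $|\sum_Jk_t|\le|J|$ and $|\sum_Jk'_t|\le|J|$. The following facts hold after $t_0$.

**(F1)** If $|s_t|>\delta S_t$, then $r_t=\operatorname{sign}s_t$.

**(F2)** The increment $s_{t+1}-s_t$ differs by at most $2\delta h_t$ from the *main term*
$$-h_t\phi_tM_t\,\mathbb I(M_tk_t>0).$$
In particular, $|s_{t+1}-s_t|\le2h_t$. This follows from (12), because $m\mapsto m\,\mathbb I(mk>0)$ is 1-Lipschitz and $\theta|w_{t+1}-w_t|\le\delta h_t$.

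**(F3)** On a long interval $J$, each sign of $k_t$ occurs at least $|J|/(N+2)$ times. Indeed, if $L$ terms are positive, then $-|J|\le\sum_Jk_t\le NL-2(|J|-L)$. The negative case is symmetric.

**(F4)** On a long interval $J$, we have $k'_t=N'$ at most $3|J|/(N'+2)$ times. If $r_t$ is constant on $J$, then $|k_t|=N$ at most $3|J|/(N+2)$ times. For the second claim, $L$ such terms give $r\sum_Jk_t=(N+2)L-2|J|\le|J|$. The first claim is proved in the same way.

Call $a>t_0$ a *crossing of sign* $\sigma\in\{\pm1\}$ if $|s_a|\le\delta S_a$ and $\sigma M_a\ge1/2$. Facts (F1)–(F4) are unchanged when $s,r,k,M$ are all negated. So the next two lemmas also hold with signs reversed.

**Lemma B.3 (Return).** Suppose $p>t_0$, $s_p<-\delta S_p$ and $M_p\le-3/5$. Then there are a negative crossing $a'$ and a time $b$ such that
$$p\le b<a'\le b+\lceil n_b\rceil,\qquad H_b-H_p\le8(N+2)^2|s_p|.$$

*Proof.* Let $a'$ be the first time after $p$ with $s_{a'}\ge-\delta S_{a'}$. On $[p,a')$ we have $r_t=-1$, and hence $M_t\le-3/5$.

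Divide $[p,\infty)$ into consecutive blocks, where a block starting at $j$ has length $\lceil n_j\rceil$. Such a block $J$ is long, and $h_t\ge h_j/2$ on it. If $J\subset[p,a')$, then by (F2) and (F3) it raises $s$ by at least
$$h_j|J|\Big(\frac1{4(N+2)^2}-2\delta\Big)\ge\frac1{8(N+2)^2}\sum_Jh_t.$$
Since $H_t\to\infty$, the time $a'$ is finite. Let $b$ be the start of the block containing $a'-1$. The bound on $H_b-H_p$ follows from $s_b<0$.

Finally, $s_{a'}\le2h_{a'-1}\le4h_{a'}\le\delta S_{a'}$ and $M_{a'}\le-3/5+2/n_{a'}\le-1/2$. So $a'$ is a negative crossing. ∎

**Lemma B.4 (Oscillation).** Let $a$ be a positive crossing, and put $\ell=\lfloor n_a/16\rfloor$. Then $M_t\le-3/5$ on $[a+79\ell,a+80\ell]$. Moreover, there is a negative crossing in $(a+80\ell,\,a+An_a]$, where $A$ depends only on $N$.

*Proof.* Write $h=h_a$, $I_0=[a,a+\ell)$ and $I_1=[a+\ell,a+2\ell)$. We have $16\ell\le n_a\le17\ell$. On $[a,a+80\ell]$ it follows that $n_t\le97\ell$ and $S_t\le97h\ell$, and every subinterval of length at least $\ell$ is long. The value $|s_a|$ and all errors from (F2) on this interval total at most $200\delta h\ell$.

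On $I_0\cup I_1$ we have $h_t\ge h/2$ and $M_t\ge1/2-2(t-a)/n_a\ge1/4$. All main terms there are therefore nonpositive. By (F3), those on $I_0$ sum to at most $-h\ell/(8(N+2)^2)$.

Consequently, if $a+\ell\le t\le a+80\ell$ and the main terms on $[a+\ell,t)$ have nonpositive sum, then
$$s_t\le-h\ell\Big(\frac1{8(N+2)^2}-200\delta\Big)<-100\,\delta h\ell\le-\delta S_t.\tag{13}$$
In particular, (13) holds for $a+\ell\le t\le a+2\ell$, so $r_t=-1$ on $I_1$. By (F4), at least half the steps of $I_1$ have $k_t=2$. With $\phi_*=\min_{I_1}\phi_t$, the main terms on $I_1$ sum to at most $-\phi_*h\ell/16$.

We extend (13) up to $a+80\ell$ by induction. Let $t>a+2\ell$, and suppose (13) holds on $W=[a+\ell,t)$. Then $r_j=-1$ on $W$. After $I_1$, a main term can be positive only when $k_j=-N$, and it is then at most $h\phi_j\le h\phi_*\,\phi_j/\phi_j^*$.

By (F4) and (5), Lemma B.1 applies to the $y$-coordinate on $W$ with parameters $(R,A,B)=(N+1,6,3)$. The positive main terms therefore total at most
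$$h\phi_*\cdot150\cdot80\ell\cdot N^{-1/3}\le\phi_*h\ell/16.$$
So the main terms on $W$ have nonpositive sum, and (13) holds at $t$.

We now know that $r_t=-1$ on $[a+\ell,a+80\ell]$. Since $n_{a+\ell}\le18\ell$, inequality (6) gives
$$1+M_t\le2\cdot\frac{18}{18+78}<\frac25\qquad(a+79\ell\le t\le a+80\ell).$$

Apply Lemma B.3 at $p=a+80\ell$, where $|s_p|\le11S_a$ and $H_p-H_a\le5S_a$. It gives $H_b-H_a\le(5+88(N+2)^2)S_a$. By (6), $(b-a)/n_a$ is bounded in terms of $N$. The conclusion follows from $a'-a\le2(b-a)+n_a+1$. ∎

Starting from one crossing, Lemma B.4 produces an infinite sequence of crossings with alternating signs. Let $a_1<a_2<\cdots$ be the positive ones, and put
$$\ell_j=\lfloor n_{a_j}/16\rfloor,\qquad b_j=a_j+79\ell_j.$$
Two applications of Lemma B.4, together with (5), give
$$\ell_j\le b_{j+1}-b_j\le A'\ell_j,\qquad\ell_j\le n_{b_j}\le97\ell_j,\tag{14}$$
where $A'$ depends only on $N$.

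**Lemma B.5 (Ascent).** If $N'$ is large enough in terms of $N$, there is an absolute constant $c_1>0$ such that
$$w_t\ge w_{b_j}\ \text{ on }[b_j,b_{j+1}],\qquad w_{b_{j+1}}\ge w_{b_j}+c_1(H_{b_{j+1}}-H_{b_j}).$$

*Proof.* Write $\ell=\ell_j$, $h=h_{b_j}$, $I=[b_j,b_j+\ell)$ and $W=[b_j,b_{j+1})$. Both intervals are long. Put $\psi_*=\min_I\psi_t$.

On $I$ we have $h_t\ge h/2$ and $\mu_t\le-3/5+\delta+1/4\le-1/4$. So $w$ does not decrease there. By (F4), at least half these steps have $k'_t=-2$. By (12), $w$ gains at least $h\psi_*\ell/16$ on $I$.

On $W\setminus I$, the coordinate $w$ can fall only when $k'_t=N'$, and then by at most $2h\psi_t$. Divide the $w$-gradients by $3\theta/4$. Their magnitudes then lie in $[1,R]$ with $R=(4N'+5)/3$, and the spikes are exactly the steps with $k'_t=N'$. The multiplier $\psi_t$ has the form required by Lemma B.1, with $e=4\epsilon/(3\theta)$.

By (F4) and (14), that lemma applies with $A=1+A'$ and $B=4$. The total fall is at most
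$$2h\psi_*\,(24A'+32)\,A'\ell\,R^{-1/3}.$$
Fix $N'$ so that this is at most $h\psi_*\ell/32$. This choice depends only on $A'$, and hence only on $N$. Since $H_{b_{j+1}}-H_{b_j}\le A'h\ell$, both claims follow with $c_1=\theta/(32A'(N'+2))$. ∎

**Initialization.** The functions $s,u,u',w$ are linear coordinates on $\mathbb R^4$. For constants $s_*,w_*$ to be chosen, let
$$U=\{\,|u|<1,\ \ |u'|<1,\ \ -s_*-1<s<-s_*,\ \ w_*<w<w_*+1\,\}.$$
Every coordinate moves by at most an absolute constant times $h_t$ per step, and $H_{t_0+1}\le H_*+2$. So a large absolute $s_*$ ensures
$$s_t<-\max\{N|u_t|,\delta S_t\}\qquad(t\le t_0+1).$$
Then $r_t=-1$ at all these times, and $M_{t_0+1}=-1$.

Lemma B.3 with $p=t_0+1$ gives a first crossing $a'$, and $H_{a'}\le H_b+2S_b\le3H_b+2$ is bounded by an absolute constant. By Lemma B.4 and $S_t\le H_t+1$, the same is true of $H_{b_1}$. These bounds do not depend on $w_*$. Hence $|w_t-w_1|$ is bounded by an absolute constant for $t\le b_1$.

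For $t\in[b_j,b_{j+1}]$, Lemma B.5 gives $w_t\ge w_{b_1}+c_1(H_{b_j}-H_{b_1})$. Also, (14) and (6) give $H_t\le(1+A')H_{b_j}+A'$. So there are absolute constants $C_2$ and $c_2>0$ with
$$w_t\ge w_1-C_2+c_2H_t\qquad(t\ge1).$$
Take $w_*=C_2+c_2$. Then $P(x_t)\ge\theta w_t/4\ge c(1+H_t)$, with $c=\theta c_2/4$.

Finally, $\|x_t\|_\infty\le C_3(1+H_t)$ for an absolute constant $C_3$. Choose $0<\gamma<c/C_3$. The norm term in (2) is then never active. By induction, every trajectory on $F$ from $U$ is a trajectory on $P$, which proves the theorem. ∎

### B.5 Proof of Theorem 4.3

First run CAdam on $Q$. Write
$$\beta=\beta_1,\qquad\kappa=\beta(1-\beta),\qquad B=\frac{1+\log(d+1)}{1-\beta},\qquad T_0=8d^2.$$
Condition (4) says $\kappa d\ge8(1+B)$. In particular, $\kappa\ge8/d$, $B\le d$ and $T_0\ge64d/\kappa$.

Let $Y_t=\max_iq_{t,i}$, so that $Q(q_t)\ge Y_t$. We prove $Y_t\ge1+H_t/(4d^2)$ by induction on $t$.

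At each step exactly one coordinate, the *leader*, has gradient $d$, and its value is $Y_t$. All other coordinates have gradient $-1$. Every multiplier $\phi_{t,i}$ lies in $[1/d,1]$.

**Motion after leading.** Fix $t$. Let $\tau_i$ be the last time before $t$ at which coordinate $i$ led, with $\tau_i=0$ if there is none. Since $1-1/n_j\le\beta$ for all $j$,
$$\hat m_{\tau_i+j,i}\le-1+(d+1)\beta^j\qquad(1\le j<t-\tau_i).$$
At time $\tau_i+j$, the coordinate therefore rises by at least $h_{\tau_i+j}\phi_{\tau_i+j,i}(1-e_j)$, where $e_j=\min\{1,(d+1)\beta^j\}$. Moreover,
$$\sum_{j\ge1}e_j\le\int_0^\infty\min\{1,(d+1)e^{-(1-\beta)x}\}\,dx=B.$$

Suppose some $\tau_i<T_0$. That coordinate has fallen by at most $dT_0$ in total, so
$$Y_t\ge10d^3-dT_0+\frac{H_t-T_0-B}d\ge1+\frac{H_t}d.$$
This proves the claim in that case, which includes $t=1$. From now on, assume that all $\tau_i\ge T_0$.

While coordinate $i$ does not lead, its squared gradient is $1$, the smallest possible value. So its $V$-value cannot increase in either variant, and its multiplier cannot decrease. With $\tau=\tau_i$ and $m=\max\{\hat m_{\tau,i},0\}$, we obtain
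$$Y_t\ge q_{t,i}\ge Y_\tau+\phi_{\tau,i}\big(H_t-H_\tau-h_\tau(1+B+m)\big).\tag{15}$$

**Choice of a coordinate.** Put $p=\lceil\kappa d/4\rceil$. We claim that some $i$ satisfies one of the following:

1. $t-\tau_i\ge d+p$ and $m\le d$;
2. $t-\tau_i\ge d-p$ and $m\le(1-\kappa)d$.

The bound $m\le d$ always holds. So if no coordinate satisfies the first alternative, all ages $t-\tau_i$ are below $d+p$.

Call $i$ *repeated* if it also led at time $\tau_i-1$. The $d$ times $\tau_i$, together with the times $\tau_i-1$ for repeated $i$, are distinct and lie in $[t-d-p,t-1]$. So at most $p$ coordinates are repeated. The others have distinct positive ages, and one of them has age at least $d-p$.

For that coordinate, the gradient $-1$ at time $\tau_i-1$ has weight $\beta/n_{\tau_i}\ge\kappa$ in $\hat m_{\tau_i,i}$. Hence $m\le(1-\kappa)d$, which proves the claim.

**Induction step.** Take such an $i$, and let $L=\min\{t-\tau,2d\}$. In both alternatives, (4) gives
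$$L-(1+B+m)\ge\kappa d/8\ge\kappa L/16.$$
Regularity and $\tau\ge64d/\kappa$ give
$$H_t-H_\tau\ge h_\tau L\,\frac\tau{\tau+2d}\ge\Big(1-\frac\kappa{32}\Big)h_\tau L.$$
Since $1-\kappa/16\le(1-\kappa/32)^2$, inequality (15) yields
$$Y_t\ge Y_\tau+\frac\kappa{32d}(H_t-H_\tau)\ge Y_\tau+\frac{H_t-H_\tau}{4d^2}.$$
This completes the induction.

Finally, $\|q_t\|_\infty\le11d^3+dH_t$. So $\|q_t\|_\infty/(12d^3)<Q(q_t)$ for all $t$, and the norm term in (3) is never active. ∎

### B.6 Proof of Theorem 4.1

Take $n_0$ and $U$ from Theorem 4.2, and put $\bar\beta=\max\{\underline\beta,\,1-1/(2n_0)\}$. Fix $t_*$ with $\sum_{j=0}^{t_*-1}\bar\beta^j\ge n_0$. Then $n_{t_*}\ge n_0$ for every $\beta_1\ge\bar\beta$. Also $H_{t_*}\le t_*$, because $h_1\le1$.

Choose $d$ so large that (4) holds throughout the compact interval $[\underline\beta,\bar\beta]$. Define
$$f(x,q)=F(x)+F_d(q),\qquad\mathcal U=t_*U\times(10d^3,11d^3)^d.$$
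This loss has property 1. Since CAdam acts coordinatewise, it runs separately on the two summands, and both are nonnegative.

If $\beta_1\ge\bar\beta$, apply Theorem 4.2 with $\Gamma=t_*$ to the first summand. Otherwise, apply Theorem 4.3 to the second. In either case $f\ge c(1+H_t)$ along the trajectory, with $c$ depending only on $\underline\beta$. ∎

### B.7 Proof of Proposition 4.4

We first show that in each case the update can be written as
$$x_{t+1}=x_t-\alpha_t\mathsf A(\hat m_t+e_t),$$
where $\mathsf A$ is a positive diagonal matrix independent of $t$, and $\|e_t\|_2\le\mu/2$ for all large $t$.

In case 1, $V_t$ increases to a finite limit $V_\infty$. Take $\mathsf A=\operatorname{diag}\big(1/(\sqrt{V_\infty}+\epsilon)\big)$, so that $e_t\to0$.

In cases 2 and 3, take $\mathsf A=I/\epsilon$. The denominator contributes an error of norm at most $G^2/\epsilon\le\mu/4$. In case 3, each masked coordinate satisfies $|\hat m_{t,i}|\le|\hat m_{t,i}-g_{t,i}|$. So the mask adds an error of norm at most $\|\hat m_t-g_t\|_2\le2G\beta_1\le\mu/4$.

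For $j\le t$, we have $\langle g_j,x_t\rangle\ge f(x_t)-2G\|x_t-x_j\|_2$. Averaging with the momentum weights gives
$$\langle\hat m_t,x_t\rangle\ge\mu\|x_t\|_2-2G\sum_{i=1}^{t-1}\beta_1^i\|x_t-x_{t-i}\|_2.$$
Each step has length at most $G\alpha_t/\epsilon\to0$, so the last sum tends to zero by dominated convergence. With $\Phi_t=\langle x_t,\mathsf A^{-1}x_t\rangle$, it follows that
$$\Phi_{t+1}\le\Phi_t-\alpha_t\big(\mu\|x_t\|_2-o(1)\big).$$

Fix $r>0$. For large $t$, whenever $\Phi_t\ge r$, it decreases by at least a fixed positive multiple of $\alpha_t$. Since $\sum_t\alpha_t=\infty$, it falls below $r$ infinitely often. Since the steps tend to zero, $\limsup_t\Phi_t\le r$. As $r$ was arbitrary, $x_t\to0$. ∎
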